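# An Elementary Proof of a Corrected Convergence Theorem for Convex Quadratic Bilevel Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muu and Quy (2003) solve convex quadratic bilevel programs by a branch-and-bound method that mixes adaptive simplicial subdivision with a bisection at every $N$-th iteration. We show that their convergence theorem, as printed, fails for every even $N$. We then give a short, self-contained proof of its conclusions when bisections are scheduled by generation instead of by iteration, the relative tolerance is at most one, and the lower bound is the best one found so far. The proof also covers every run of the original method in which some branch is bisected infinitely often. It needs no duality, no parametric stability theorem and no external theorem on subdivisions.

**Key words:** Convex quadratic bilevel programming, Merit function, Branch-and-bound algorithm, Simplicial subdivision, Counterexample

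## 1. Introduction

In a bilevel program a leader picks a parameter $t$, and a follower answers with the solution $x$ of a problem that depends on $t$. We study

$$\min\{f_1(t,x): t\in T\}, \tag{P}$$

where $x$ solves

$$\min\Big\{f_2(t,x):=\tfrac12x^TQx+x^T(Pt+q):\ x\in X,\ At+Bx+b\le 0\Big\}. \tag{P(t)}$$

Here $T\subset\mathbb R^m$ and $X\subset\mathbb R^n$ are nonempty polytopes and $Q$ is symmetric positive definite.

Muu and Quy [7] proposed a branch-and-bound method for (P) that subdivides simplices in the $t$-space. Their Convergence Theorem states that a finite run returns an $\epsilon$-global solution. For an infinite run it states that both bounds tend monotonically to the optimal value and that all cluster points of the incumbents are optimal. Their proof, the only one we know, has four ingredients:

- a formula for the merit function obtained by Kuhn–Tucker duality;
- a bounding lemma of Muu [6];
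- a proposition on subdivisions from Horst and Tuy [5];
- a stability theorem for parametric quadratic programs [1].

We prove what is needed directly. One completed square gives both the validity of the bounds and their behaviour in the limit. The parallelogram law and a count of edges handle the subdivision.

The statement in [7] cannot be proved exactly as printed. Section 4 shows that it needs correction on three points.

1. A bisection at every $N$-th *iteration* need not fall on an infinite branch, and the method can then miss the optimum (Example 1). Bisecting at every $N$-th *generation* repairs this for all $N$.
2. The bounds of the selected simplices need not increase (Example 2). Monotonicity holds for the best bound so far, which is how the tables of [7] describe the lower bound. Under the repaired rule we show that both sequences converge to the optimal value.
3. The assertion on finite runs can fail for a relative tolerance $\epsilon>1$ (Example 3).

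With these corrections we obtain every conclusion of the theorem, for any continuous $f_1$.

Several ideas below are known. The merit function, the bounds and the adaptive subdivision are those of [7], and bounding at vertices goes back to [6]. Related convexity arguments for value functions appear in [4, 8]. The semicontinuity in Lemma 2.1 is the simplex case of a theorem of Gale, Klee and Rockafellar [3]. Scheduling by generation and estimating the new edges of a simplex are standard in subdivision theory [5, 9, 10], and Lemma 3.2(i) is a version for midpoints of Tuy's basic subdivision theorem [9, 10]. Dickinson [2] refuted other plausible claims about the exhaustiveness of simplicial partitions. None of these results is assumed here.

## 2. Equivalent Formulation

Let $C(t):=\{x\in X: At+Bx+b\le0\}$, and let $S_0\supset T$ be an $m$-dimensional simplex. Throughout, $f_1$ is continuous and $C(t)\ne\emptyset$ for $t\in S_0$. In [7] nonemptiness is assumed for each $t$. We read this as $t\in S_0$, since on all of $\mathbb R^m$ it would force $A=0$.

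For $t\in S_0$, Problem (P(t)) has a unique solution $y(t)$. Put

$$\varphi(t):=f_2(t,y(t)),\qquad \theta(t):=\tfrac12t^TP^TQ^{-1}Pt,$$

$$g(t,x):=f_2(t,x)-\varphi(t),\qquad g_u(t,x):=g(t,x)-\theta(t-u).$$

The affine function $l_u(t):=\theta(t)-\theta(t-u)$ is the linearization of $\theta$ at $u$. Thus $g_u=g-\theta+l_u$ is the function (3.2) of [7], with the inequalities defining $X$ counted among the constraints, as in the examples there.

The set $Z:=\{(t,x):t\in T,\ x\in C(t)\}$ is compact, and for $(t,x)\in Z$,

$$g(t,x)\le0\iff x=y(t). \tag{2.1}$$

So (P) asks for the minimum of $f_1$ on $F:=\{(t,x)\in Z: g(t,x)\le 0\}$. We write $V(S)$ for the vertex set of a simplex $S$.

**LEMMA 2.1.** *The function $g_u(\cdot,x)$ is concave on $S_0$, and $g$ is lower semicontinuous on $S_0\times X$.*

*Proof.* The function

$$f_2(t,x)+\theta(t)=\tfrac12(x+Q^{-1}Pt)^TQ(x+Q^{-1}Pt)+q^Tx$$

is jointly convex, and the graph of $C$ is convex. Hence its minimum over $x\in C(t)$, which is $h(t):=\varphi(t)+\theta(t)$, is convex on $S_0$. Since $f_2(\cdot,x)$ and $l_u$ are affine, $g_u=f_2+l_u-h$ is concave in $t$.

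Let $t^k\to t$ in $S_0$ and $0<\eta<1$. For large $k$ the point $w^k:=t+(t^k-t)/\eta$ has nonnegative barycentric coordinates, so it lies in $S_0$. From $t^k=(1-\eta)t+\eta w^k$ we get

$$h(t^k)\le(1-\eta)h(t)+\eta\max_{V(S_0)}h .$$

Letting $k\to\infty$ and then $\eta\to0$ shows that $h$ is upper semicontinuous. So $g=f_2+\theta-h$ is lower semicontinuous. □

In particular $F$ is compact, and (P) attains its optimal value $f_*$.

## 3. Solution Method

### 3.1. BOUNDING AND BRANCHING

Each simplex $S\subset S_0$ comes with an approximation point $u^S\in S$. Its lower bound is

$$\beta(S):=\min\{f_1(t,x):\ (t,x)\in Z,\ t\in S,\ v\in V(S),\ g_{u^S}(v,x)\le0\},$$

with $\min\emptyset=+\infty$. If $\beta(S)$ is finite, choose a minimizer $(t^S,x^S,v^S)$ and set $\alpha(S):=f_1(t^S,y(t^S))$. This is an upper bound for $f_*$.

**LEMMA 3.1.** (i) *$\beta(S)\le f_1(t,y(t))$ for every $t\in S\cap T$.*

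(ii) *Along any sequence of simplices with $\operatorname{diam}\{t^S,u^S,v^S\}\to0$, we have $\alpha(S)-\beta(S)\to0$. In particular, $\alpha(S)=\beta(S)$ if the three points coincide.*

*Proof.* (i) The concave function $g_{u^S}(\cdot,y(t))$ has the value $-\theta(t-u^S)\le0$ at $t$. It is therefore nonpositive at some vertex of $S$.

(ii) By compactness it suffices to treat a subsequence along which $(t^S,x^S,y(t^S))$ converges, say to $(t,x,x')$. Then $v^S\to t$, and $(t,x),(t,x')\in Z$. We have

$$g(v^S,x^S)\le\theta(v^S-u^S)\to0,\qquad g(t^S,y(t^S))=0 .$$

Lower semicontinuity gives $g(t,x)\le0$ and $g(t,x')\le0$, so $x=x'$ by (2.1). Hence $\alpha(S)$ and $\beta(S)$ both tend to $f_1(t,x)$. □

A simplex $S$ is subdivided in one of two ways. In a *bisection*, put $W:=S$. In an *adaptive subdivision*, put $W:=\operatorname{conv}\{t^S,u^S,v^S\}$. In both cases let $d(S):=\operatorname{diam}W$, and let $\omega$ be the midpoint of two vertices of $W$ at distance $d(S)$. Then

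$$\operatorname{diam}\{t^S,u^S,v^S,\omega\}\le d(S)\le \operatorname{diam}S. \tag{3.1}$$

Let $\lambda_i$ be the barycentric coordinates of $\omega$ in $S$. For each $i$ with $\lambda_i>0$, replacing the $i$-th vertex by $\omega$ gives a *child* of $S$, whose approximation point is $\omega$. The children cover $S$: a point with coordinates $\mu_i$ lies in a child for which $\mu_i/\lambda_i$ is least.

A *branch* is a sequence $M_0=S_0,M_1,M_2,\dots$ in which each simplex is a child of the preceding one. The *generation* of $M_j$ is $j$. Fix an integer $N\ge1$.

**SUBDIVISION RULE 1** (the rule of [7]). Bisect if the iteration number is a multiple of $N$. Otherwise subdivide adaptively.

**SUBDIVISION RULE 2.** Bisect if the generation of the simplex is a multiple of $N$. Otherwise subdivide adaptively.

**LEMMA 3.2.** *Let $M_0\supset M_1\supset\cdots$ be a branch with infinitely many bisections.*

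(i) *$\liminf_j d(M_j)=0$.*

(ii) *If among any $N$ consecutive members at least one is bisected, then $\operatorname{diam}M_j\to0$.*

*Proof.* Let $\omega_j$ be the subdivision point of $M_j$, and put

$$d_j:=d(M_j),\qquad D_j:=\operatorname{diam}M_j\searrow D,\qquad R_j:=\max_{z\in M_j}\|z-\omega_j\|.$$

Since $\omega_j$ is the midpoint of a segment of length $d_j$ in $M_j$, the parallelogram law gives

$$R_j^2\le D_j^2-d_j^2/4. \tag{3.2}$$

(i) Call an edge *long* if its length is at least $D$. A bisection of $M_j$ removes a long edge, and every new edge of $M_{j+1}$ has length at most $R_j$. Suppose that $R_j<D$ for all large $j$. Then from some point on the number of long edges never increases, yet it drops infinitely often. This is impossible, so $J:=\{j:R_j\ge D\}$ is infinite. By (3.2), $R_j\to D$ and $d_j\to0$ along $J$.

(ii) The approximation point of $M_j$ is $\omega_{j-1}$, so $\|\omega_j-\omega_{j-1}\|\le d_j$ by (3.1). Since $M_j\subset M_{j-1}$, this yields

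$$R_j-d_j\le R_{j-1}\le D_{j-1}.$$

Hence $R_{j-1}\to D$ along $J$, and then $d_{j-1}\to0$ along $J$ by (3.2). Repeating this step shows that $d_j,d_{j-1},\dots,d_{j-N+1}$ all tend to zero along $J$. For each $j$, one of these numbers belongs to a bisection and is at least $D$. Thus $D=0$. □

To state the method, put

$$\tau(\alpha):=\alpha-\epsilon(|\alpha|+1).$$

A feasible point of value $\alpha$ is *$\epsilon$-global optimal* in the sense of [7] exactly when $\tau(\alpha)\le f_*$. The function $\tau$ is nondecreasing if $\epsilon\le1$.

**ALGORITHM** (Muu and Quy [7], with the schedule of bisections left open)

*Start.* Choose $\epsilon\ge0$ and $u^{S_0}\in S_0$. Put $\alpha_0:=\alpha(S_0)$. Let $\Gamma_0:=\{S_0\}$ if $\beta(S_0)<\tau(\alpha_0)$. Otherwise discard $S_0$ and let $\Gamma_0:=\emptyset$.

*Iteration $k=0,1,\dots$*

1. If $\Gamma_k=\emptyset$, stop.
2. Select $S_k\in\Gamma_k$ with the least lower bound, and subdivide it.
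3. Let $\alpha_{k+1}$ be the minimum of $\alpha_k$ and the values $\alpha(S)$ of the children with finite lower bound.
4. Replace $S_k$ in $\Gamma_k$ by its children. Discard every $S$ with $\beta(S)\ge\tau(\alpha_{k+1})$, and call the remaining list $\Gamma_{k+1}$.

The *incumbent* $(\bar t^k,\bar x^k)\in F$ is a computed point $(t^S,y(t^S))$ of value $\alpha_k$. The best lower bound is $\beta_k:=\max_{j\le k}\beta(S_j)$.

**REMARK 3.1.** Every selected simplex satisfies

$$\beta(S_k)<\tau(\alpha_k)\le\alpha_k\le\alpha(S_k). \tag{3.3}$$

By Lemma 3.1(ii), $d(S_k)>0$. So the subdivision point is not a vertex, and step 2 is a proper subdivision.

**CONVERGENCE THEOREM.** *Under the assumptions of Section 2, the following hold however ties are broken.*

(i) *For any schedule of bisections, if $\epsilon\le1$ and the algorithm stops at iteration $k$, then $(\bar t^k,\bar x^k)$ is $\epsilon$-global optimal for (P).*

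(ii) *Suppose that the run is infinite and that Rule 2 is used or, more generally, that some branch has infinitely many bisections. Then $\epsilon=0$, $\alpha_k\searrow f_*$, $\beta_k\nearrow f_*$, and every cluster point of $\{(\bar t^k,\bar x^k)\}$ is a global solution of (P).*

(iii) *In an infinite run under Rule 2, also $\beta(S_k)\to f_*$.*

*Proof.* Let $(t^*,y(t^*))$ solve (P). At iteration $k$ the listed and the discarded simplices together cover $S_0$. One of them, say $S$, contains $t^*$, and $\beta(S)\le f_*$ by Lemma 3.1(i). If $S$ is listed, then $\beta(S_k)\le\beta(S)$. If it was discarded, then $\tau(\alpha_j)\le\beta(S)$ for some $j\le k$, and $\alpha_k\le\alpha_j$. Thus, when $\epsilon\le1$,

$$\text{either }\ \Gamma_k\ne\emptyset\ \text{ and }\ \beta(S_k)\le f_*,\qquad\text{or }\ \tau(\alpha_k)\le f_*. \tag{3.4}$$

(i) This is (3.4) with $\Gamma_k=\emptyset$.

(ii) Each simplex has finitely many children, so an infinite run contains an infinite branch (König's lemma). Under Rule 2 this branch has infinitely many bisections. In either case, Lemma 3.2(i) gives an infinite set $K$ of iterations along which $d(S_k)\to0$. By (3.3), (3.1) and Lemma 3.1(ii),

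$$\epsilon<\alpha_k-\beta(S_k)\le\alpha(S_k)-\beta(S_k)\to0\qquad(k\in K). \tag{3.5}$$

So $\epsilon=0$. Now (3.3) and (3.4) give $\beta(S_k)\le f_*$ for every $k$, whence

$$\beta(S_k)\le\beta_k\le f_*\le\alpha_k. \tag{3.6}$$

The sequences $\alpha_k$ and $\beta_k$ are monotone, so by (3.5) both tend to $f_*$. A cluster point of the incumbents lies in the closed set $F$ and has the value $\lim\alpha_k=f_*$.

(iii) Fix $\delta>0$. The selected simplices of diameter at least $\delta$ form a finitely branching tree. It has no infinite branch by Lemma 3.2(ii), so it is finite. Hence $\operatorname{diam}S_k\to0$, and (3.5) holds along all iterations. The claim follows from (3.6). □

**REMARK 3.2.** By (ii), the algorithm with Rule 2 is finite whenever $\epsilon>0$. For $N=1$ the two rules are the same.

**REMARK 3.3.** For $m=1$ the conclusions of (ii) and (iii) hold for every infinite run under any schedule, including Rule 1. Indeed, the $k$-th subdivision point is at distance at least $d(S_k)/2$ from all earlier ones. Since $S_0$ is bounded, $d(S_k)\to0$, and (3.5) holds along all iterations.

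## 4. Illustrative Examples

These examples justify the three corrections. They play no part in the proof above.

**EXAMPLE 1** (Rule 1 can fail). Let $N$ be even and $0\le\epsilon\le1$. Write $[\,\cdot\,]$ for the convex hull, and take $m=n=2$,

$$p_0=(0,1),\quad a=(1,0),\quad c=(4,0),\quad T=S_0=[p_0,a,c],\quad u^{S_0}=p_0,$$

$$C(t)=X=[0,20]\times\{0\},\qquad f_1=-x_1-t_2,\qquad f_2=\tfrac12\|x\|^2-t_1\big(x_1+\sqrt{15}\,x_2\big).$$

On $S_0$ we have $y(t)=(t_1,0)$, so $f_*=-4$, attained at $t=c$. Also $g(t,x)=\frac12(x_1-t_1)^2$ on $S_0\times X$, and $\theta(t)=8t_1^2$. The constraint $g_u(v,x)\le0$ therefore reads $|x_1-v_1|\le4|v_1-u_1|$, and

$$\beta(S)=-\max_{v\in V(S)}w(v)-\max_{t\in S}t_2,\qquad w(v):=v_1+4|v_1-u^S_1|.$$

The vertex $v^S$ maximizes $w$, and $t^S$ is a highest point of $S$. Call $S$ *idle* if $\beta(S)\ge-9$. This holds whenever $w\le8$ on $V(S)$. Since $-4\le\alpha_k\le-1$, we have $\tau(\alpha_k)\ge-9$, so only idle simplices can be discarded.

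For $j\ge1$ put

$$p_j=(2,2^{-j}),\ e_j=c\quad(j\text{ odd}),\qquad p_j=(3,2^{-j}),\ e_j=a\quad(j\text{ even}).$$

Then $p_{j+1}=(p_j+e_j)/2$. If $u^S=p_j$, the values of $w$ at $v_1=1,2,3,4$ are

$$5,\ 2,\ 7,\ 12\quad(j\text{ odd}),\qquad 9,\ 6,\ 3,\ 8\quad(j\text{ even}). \tag{4.1}$$

In each case the maximum is at least $9$ and is attained only at the abscissa of $e_j$.

We claim that at iteration $2j-1$ the only listed simplex that is not idle is $\Delta_j:=[a,c,p_j]$, with approximation point $p_j$.

At iteration $0$, either kind of subdivision splits $[p_0,c]$ at $p_1$. The children are $\Delta_1$ and $[p_0,a,p_1]$. The second is idle, since its values of $w$ are $8,5,2$. This proves the claim for $j=1$. Suppose it holds for $j$.

*Iteration $2j-1$.* The triangle $\Delta_j$ is selected. It is subdivided adaptively, because $N$ is even. Here $t^S=u^S=p_j$ and $v^S=e_j$, so $\omega=p_{j+1}$. The children are $\Delta_{j+1}$ and $\Delta_j':=[e_{j+1},p_j,p_{j+1}]$. By (4.1), both have $v^S=e_{j+1}$ and neither is idle. Since $p_j$ is higher than $p_{j+1}$, we have $\beta(\Delta_j')<\beta(\Delta_{j+1})$.

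*Iteration $2j$.* The triangle $\Delta_j'$ is selected. The points $t^S,u^S,v^S$ are its three vertices, so either kind of subdivision halves its longest edge $[e_{j+1},p_{j+1}]$. Every vertex of either child satisfies $|v_1-\omega_1|\le1$, hence $w(v)\le8$. Both children are idle, and the claim follows for $j+1$.

The run is therefore infinite, and no choice in it depends on tie-breaking. Every computed $t^S$ is one of the points $p_j$, and the best of these is $p_2$. Thus for all $k\ge2$,

$$\beta(S_k)\le\beta_k<-9<f_*=-4<\alpha_k=-\tfrac{13}{4}.$$

Neither bound tends to $f_*$, and the incumbents stay at a point that is not optimal. The only infinite branch is $S_0,\Delta_1,\Delta_2,\dots$, and $\|t^S-v^S\|>2$ all along it. So the nested sequence invoked at the start of the proof of part (ii) in [7] does not exist here.

**EXAMPLE 2** ($\beta(S_k)$ can decrease). Take $N=1$, $\epsilon=0$, $T=S_0=[0,1]$, $u^{S_0}=0$, and

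$$C(t)=X=[-2,2],\qquad f_1=2x-t,\qquad f_2=\tfrac12x^2-tx.$$

The constraint $g_u(v,x)\le0$ reads $|x-v|\le|v-u|$, so $\beta(S_0)=-1<f_*=0$. For the child $[0,\frac12]$ we have $u=\frac12$, and $(t,x,v)=(\frac12,-\frac12,0)$ is admissible. Hence $\beta(S_1)\le-\frac32<\beta(S_0)$.

**EXAMPLE 3** (part (i) can fail for $\epsilon>1$). Take $N=1$, $\epsilon=\frac52$, $T=S_0=[-3,1]$, $X=[0,36]$, and

$$C(t)=\{x\in X:x\ge-12t,\ x\ge18t\},\qquad f_1=3t^2-x+12,\qquad f_2=\tfrac12x^2.$$

Then $y(t)=\max\{-12t,18t\}$, the point $t^S$ is the point of $S$ nearest to $0$, and $\beta(S)=12+3(t^S)^2-\max_{V(S)}y$.

Initially $\alpha_0=12$ and $\beta(S_0)=-24<\tau(12)$. The first bisection gives $\alpha_1=3$ and $\tau(3)=-7$. So $[-1,1]$, with bound $-6$, is discarded, while $[-3,-1]$, with bound $-21$, is kept.

On $[-3,-1]$ we have $f_1(t,y(t))=3(t+2)^2$. The next bisection gives $\alpha_2=0$, which is never improved. By Remark 3.2 the algorithm stops with this value. But $f_*\le f_1(1,18)=-3<\tau(0)$, so the output is not $\epsilon$-global optimal.

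## 5. Conclusions

With bisections scheduled by generation, the convergence of the Muu–Quy method rests on two elementary facts: $\varphi+\theta$ is convex, and a simplex cannot keep losing long edges without gaining new ones. These give all the conclusions of [7] for every $N$ and every continuous $f_1$, provided that $\epsilon\le1$ and that monotonicity refers to the best lower bound.

With bisections scheduled by iteration, the same conclusions hold if $N=1$, if $m=1$, or if some branch is bisected infinitely often. They can fail for every even $N$ when $m=2$. We have not determined whether that schedule can also fail for odd $N\ge3$.
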